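\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Pm}{\mathcal{P}_{\min}}
\newcommand{\ov}{\overline{v}}
\newcommand{\condition}[2]{\medskip\noindent
\framebox[\linewidth]{\parbox{.95\linewidth}{\textbf{#1.} \itshape #2}}\medskip}

\title{Deciding in linear time, and restoring at minimum cost, inheritance of
$\F$-convexity for restricted games induced by minimum partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be an edge-weighted graph with $n$ vertices and $m$ edges. Removing the
lightest edges from the subgraph induced by a coalition splits the coalition into
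connected parts, and the $\Pm$-restricted game assigns to it the total worth of
these parts. A game is $\F$-convex if it is supermodular on pairs of connected
coalitions with a connected intersection. Skoda gave an $O(n^6)$ algorithm to
decide whether the restricted game of every superadditive $\F$-convex game is
$\F$-convex. We decide this in $O(n+m)$ time, which is optimal, and we return a
counterexample when the answer is negative. The algorithm rests on a description,
block by block, of all weightings with this inheritance property. The description
also solves the corresponding optimization problem: if each edge may receive one of
$q$ weights at given costs, a cheapest weighting with the inheritance property can
be found in $O(n+qm+m^{3/2})$ time. In contrast, testing $\F$-convexity of the
restricted game of one given unanimity game is coNP-complete.
\end{abstract}

\section{Introduction}

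Consider a set $N$ of $n$ players who communicate through a simple graph with $m$
edges, each edge $e$ carrying a real weight $w(e)$. We write $G=(N,E,w)$, and $G_A$
for the subgraph induced by a coalition $A\subseteq N$. Once the lightest edges of
$G_A$ are removed, the components of what remains form a partition $\Pm(A)$ of $A$.
This correspondence, due to \citet{GS12}, turns a game $(N,v)$ into the
\emph{$\Pm$-restricted game}
\begin{equation}
\ov(A)=\sum_{F\in\Pm(A)}v(F),\qquad A\subseteq N.
\end{equation}
It is a weighted counterpart of the game of \citet{My77}, in which $A$ is only split
into the components of $G_A$.

A convex game has a non-empty core containing its Shapley value, so one would like
to know which graphs preserve convexity. For Myerson's game they are the graphs
whose blocks are complete \citep{NB91}. For $\Pm$ they were characterized, and
recognized in polynomial time, by \citet{Sk17}; a connected one has at most three
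distinct weights. \citet{Sk20} characterizes them for a variant of $\Pm$. A much
larger class arises for \emph{$\F$-convexity}, where supermodularity is only
required of connected coalitions with a connected intersection. We say that $G$ has
the \emph{inheritance property} if $\ov$ is $\F$-convex for every superadditive and
$\F$-convex game $v$. \citet{GS12} settled the case of cycle-free graphs.
\citet{Sk19} characterized the property in general by five conditions, on stars,
paths, cycles, pans and adjacent cycles. \citet{Sk16} then showed that these
conditions can be tested in $O(n^6)$ time, using a minimum spanning tree and a
polynomial number of shortest paths. We know of no later improvement of this bound.

We prove that the inheritance property can be decided in $O(n+m)$ time
(Theorem~\ref{thMain}). For a graph given by its adjacency matrix, as in
\citet{Sk16}, the time is $O(n^2)$. Neither bound can be improved for deterministic
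algorithms. When the property fails, the algorithm returns a unanimity game and two
coalitions on which the restricted game violates $\F$-convexity.

We do not test the five conditions. Instead we determine all the weightings that
have the property (Theorem~\ref{thStructure}). On a connected graph, such a
weighting grows away from a root. Each vertex has a level, and every edge, with at
most one exception, weighs the smaller of the levels of its ends. Within a block,
only the vertex nearest to the root can lie lower than the others. Whether it may do
so depends on the induced paths between its neighbours.

This description takes us beyond recognition. Suppose that each edge may receive any
of $q$ weights, each at a given cost. We find a cheapest weighting with the
inheritance property in $O(n+qm+m^{3/2})$ time, and in $O(qn)$ time on planar graphs
(Theorem~\ref{thOpt}). In particular, the least number of weights that must be
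changed to restore the property can be computed in $O(n+m^2)$ time
(Corollary~\ref{corRepair}). We also show that the quantification over all games is
what makes recognition easy: for one given unanimity game, the question is
coNP-complete (Proposition~\ref{propHard}).

Section~\ref{secPrelim} reduces inheritance to a combinatorial criterion and gives a
lemma on induced paths. Section~\ref{secCond} establishes the description of the
weightings. Section~\ref{secComplexity} treats recognition, and Section~\ref{secOpt}
optimization.

\section{Preliminary definitions and results}\label{secPrelim}

A game is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. It is
\emph{superadditive} if $v(A\cup B)\ge v(A)+v(B)$ for disjoint $A$ and $B$. Let $\F$
be the family of non-empty sets $A$ such that $G_A$ is connected; we call these sets
connected. The game $v$ is \emph{$\F$-convex} if
\[
\Delta v(A,B):=v(A\cup B)+v(A\cap B)-v(A)-v(B)\ge0
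\]
whenever $A$, $B$ and $A\cap B$ are connected. For $S\neq\emptyset$, the
\emph{unanimity game} $u_S$ takes the value $1$ on the supersets of $S$ and $0$
elsewhere. It is superadditive and $\F$-convex.

Let $\sigma(A)$ be the least weight of an edge of $G_A$, or $+\infty$ if there is no
such edge. We write $x\sim_A y$ if $x$ and $y$ lie in the same part of $\Pm(A)$,
that is, if they are joined in $G_A$ by a path whose edges all weigh more than
$\sigma(A)$. Since $\sigma(B)\le\sigma(A)$ for $A\subseteq B$, we have
\begin{equation}\label{eqMono}
A\subseteq B\ \text{ and }\ x\sim_A y\quad\Longrightarrow\quad x\sim_B y .
\end{equation}
An \emph{obstruction} is a quadruple $(A,B,x,y)$ such that $A$, $B$ and $A\cap B$
are connected, $x\sim_A y$, $x\sim_B y$ and $x\not\sim_{A\cap B}y$.

The following criterion is known. It combines a result of \citet{GS12} on unanimity
games with the theorem of \citet{Sk19}. We give a direct proof, so that nothing
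below depends on the five conditions. Inequality (\ref{eqSum}) is a lemma of
\citet{GS12}.

\begin{proposition}\label{propCriterion}
$G$ has the inheritance property if and only if it has no obstruction. An
obstruction $(A,B,x,y)$ satisfies $\Delta\overline{u_{\{x,y\}}}(A,B)=-1$.
\end{proposition}

\begin{proof}
The game $\overline{u_{\{x,y\}}}$ equals $1$ on $A$ if $x\sim_A y$, and $0$
otherwise. Together with (\ref{eqMono}), this gives the last claim and the necessity.

Assume that there is no obstruction, and let $v$ be superadditive and $\F$-convex.
Let $A\subseteq B\subseteq N\setminus\{i\}$, where $A$, $B$ and $A'=A\cup\{i\}$ are
connected. We first show that
\begin{equation}\label{eqMarginal}
\ov(A')-\ov(A)\le\ov(B\cup\{i\})-\ov(B).
\end{equation}
If $\sigma(A')=\sigma(A)$, let $X$ be the part of $\Pm(A')$ containing $i$. If
$\sigma(A')<\sigma(A)$, then $A$ lies in one part of $\Pm(A')$; let $X$ be that
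part. In both cases, each other part of $\Pm(A')$ is either $\{i\}$ or a part of
$\Pm(A)$. Put $\varepsilon=v(\{i\})$ if $i\notin X$, and $\varepsilon=0$ otherwise.

Let $B_1,\dots,B_k$ be the parts of $\Pm(B)$ that meet $X$. We have $A'\cap B=A$ and
there is no obstruction. With (\ref{eqMono}), this shows that the sets $X\cap B_j$
are exactly the parts of $\Pm(A)$ contained in $X$. In particular they are
connected, and
\[
\ov(A')-\ov(A)=\varepsilon+v(X)-\sum_j v(X\cap B_j).
\]
Let $Y=X\cup B_1\cup\dots\cup B_k$. Adding the $\F$-convexity inequalities for the
pairs $X\cup B_1\cup\dots\cup B_{j-1}$ and $B_j$ gives
\begin{equation}\label{eqSum}
v(X)-\sum_j v(X\cap B_j)\le v(Y)-\sum_j v(B_j).
\end{equation}
By (\ref{eqMono}), the set $Y$, the remaining parts of $\Pm(B)$, and $\{i\}$ if
$i\notin X$, form a refinement of $\Pm(B\cup\{i\})$. Superadditivity therefore gives
$\ov(B\cup\{i\})-\ov(B)\ge\varepsilon+v(Y)-\sum_j v(B_j)$, and (\ref{eqMarginal})
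follows.

Now let $A$, $B$ and $A\cap B$ be connected. Choose connected sets
$A\cap B=C_0\subset C_1\subset\dots\subset C_l=A$, each with one more vertex than
the previous one. Apply (\ref{eqMarginal}) to $C_{j-1}\subseteq B\cup C_{j-1}$ and
the vertex of $C_j\setminus C_{j-1}$. Summing over $j$ gives $\Delta\ov(A,B)\ge0$.
\end{proof}

An obstruction lies in one component of $G$, so the components can be treated
separately.

A \emph{block} of a graph is a maximal $2$-connected subgraph or a bridge with its
ends. The blocks are induced subgraphs, they partition the edges, and they can be
computed in linear time \citep{Ta72}. A path with both ends in a block stays in that
block. Two edges $ux$ and $uy$ lie in the same block if and only if $x$ and $y$ are
joined by a path avoiding $u$. We also use the fact that the vertex set of any path
contains an induced path with the same ends.

Let $\xi$ be a vertex or an edge of a block $D$. Its \emph{terminals} are its
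neighbours in $D$ if it is a vertex, and its two ends if it is an edge. We call
$\xi$ \emph{admissible} in $D$ if any two terminals are joined by at most one
induced path of $D-\xi$. Thus an edge is admissible when it lies on at most one
chordless cycle. A vertex is \emph{simplicial} in $D$ if its neighbours in $D$ are
pairwise adjacent. A simplicial vertex is admissible.

An \emph{attachment} of a block $Y$ of $D-\xi$ is a vertex of $Y$ incident with an
edge of $D$ that is not in $Y$.

\begin{lemma}\label{lemAdmissible}
Let $D$ be $2$-connected. Then $\xi$ is admissible in $D$ if and only if, in every
block $Y$ of $D-\xi$, the attachments are pairwise adjacent in $Y$. This can be
tested in $O(|E(D)|)$ time. If $\xi$ is not admissible, we obtain in the same time
two terminals $x,y$, an induced $x$--$y$ path $P$ of $D-\xi$, an internal vertex $i$
of $P$, and an $x$--$y$ path $Q$ of $D-\xi$ avoiding $i$.
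\end{lemma}

\begin{proof}
The graph $H=D-\xi$ is connected. The attachments of $Y$ are the terminals and the
cut vertices of $H$ that lie in $Y$.

Suppose that the attachments of each block are pairwise adjacent, and let $P$ be an
induced path of $H$ between two terminals. If $P$ has an edge in a block, then its
subpath in that block joins two attachments, and so is a single edge. Hence
consecutive edges of $P$ lie in different blocks, and every internal vertex of $P$
separates the ends of $P$ in $H$. Any induced path with the same ends thus contains
$V(P)$, and therefore equals $P$.

Conversely, let $u,u'$ be non-adjacent attachments of a block $Y$. If $u$ is a
terminal, put $x=u$. Otherwise $u$ is a cut vertex of $H$. As $D-u$ is connected,
every component of $H-u$ contains a terminal, and we take $x$ to be a terminal in a
component that does not contain $Y-u$. Define $y$ from $u'$ in the same way. A
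shortest $x$--$y$ path $P$ of $H$ enters $Y$ at $u$ and leaves it at $u'$, so it has
two consecutive edges in $Y$. Let $i$ be their common vertex. Since $Y-i$ is
connected, $H-i$ contains an $x$--$y$ path. A shortest one, $Q$, is a second induced
path, so $\xi$ is not admissible.

To test whether a set of vertices of $Y$ is a clique, mark its members and count the
marked neighbours of each. If a count is too small, one more scan gives a
non-adjacent pair. This takes $O(|E(Y)|)$ time. Finding $x,y,P,i,Q$ takes a bounded
number of graph searches.
\end{proof}

\section{Necessary and sufficient conditions on edge-weights}\label{secCond}

In this section $G$ is connected and has at least one edge.

Fix a vertex $r$. The \emph{top} $z_D$ of a block $D$ is its vertex nearest to $r$;
every path from $r$ to $D$ enters $D$ at $z_D$. Let $U_D$ be the vertex set of the
component of $G-z_D$ that contains $D-z_D$. Then $r\notin U_D$, the set
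$N\setminus U_D$ is connected, and the only edges leaving $U_D$ are the edges of $D$
at $z_D$.

A \emph{level function rooted at $r$} is a map $h:N\to\mathbb{R}$ that, for every
block $D$, is constant on $D-z_D$ with a value $h_D\ge h(z_D)$. The block $D$ is
\emph{raised} if $h_D>h(z_D)$. A level function does not decrease along any path
starting at $r$. In particular $h\ge h(r)$ on $N$, and $h\ge h_D$ on $U_D$.

\begin{lemma}\label{lemLevel}
Let $h$ be a level function rooted at $r$, let $t\ge h(r)$, and let $X$ be a
connected set on which $h>t$. Then $X\subseteq U_D$ for some block $D$ with
$h(z_D)\le t<h_D$.
\end{lemma}

\begin{proof}
Follow a path from $r$ to a vertex of $X$, and let $D$ be the block of the first
edge that reaches a level above $t$. This edge starts at $z_D$, and the rest of the
path lies in $U_D$. So $X$ meets $U_D$. Since $X$ is connected and avoids $z_D$, it
is contained in $U_D$.
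\end{proof}

\condition{Root Vertex Condition}{There are a vertex $r$ and a level function $h$
rooted at $r$ such that:
\begin{itemize}
\item[(V1)] $w(xy)=\min(h(x),h(y))$ for every edge $xy$;
\item[(V2)] for every raised block $D$, the top $z_D$ is admissible in $D$, and it
is simplicial in $D$ if $h(z_D)>h(r)$.
\end{itemize}}

\condition{Root Edge Condition}{There are an edge $e_0=rs$ and a level function $h$
rooted at $r$ such that:
\begin{itemize}
\item[(E1)] $w(e_0)<h(r)$, and $w(xy)=\min(h(x),h(y))$ for every other edge $xy$;
\item[(E2)] $e_0$ is admissible in its block;
\item[(E3)] for every raised block $D$, the neighbours of $z_D$ in $D-e_0$ are
pairwise adjacent.
\end{itemize}}

In (E3), $D-e_0$ means $D$ if $e_0$ is not an edge of $D$. An analogue of (E2) for
classical convexity appears in \citet[Remark~1]{Sk17}.

\begin{proposition}\label{propSufficient}
If $G$ satisfies one of these two conditions, then it has no obstruction.
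\end{proposition}

\begin{proof}
Suppose that $(A,B,x,y)$ is an obstruction, and put $C=A\cap B$. Then $x\ne y$, so
$G_C$ has an edge.

\smallskip\noindent\textbf{Case 1.} \emph{The Root Edge Condition holds and
$r,s\in C$.} Then $e_0$ is the only lightest edge of $G_A$, $G_B$ and $G_C$. As
$x\not\sim_C y$, the graph $G_C-e_0$ has two components. Each contains one of $r,s$
and one of $x,y$. By (\ref{eqMono}) we get $r\sim_A s$ and $r\sim_B s$. So both
$G_A-e_0$ and $G_B-e_0$ contain an induced $r$--$s$ path. By (E2) these two paths
coincide. They therefore lie in $G_C-e_0$, a contradiction.

\smallskip\noindent\textbf{Case 2.} \emph{We are not in Case 1.} Every edge of $G_C$
then weighs the smaller level of its ends. So $\tau:=\sigma(C)$ is the least level
in $C$.

We claim that $\sigma(A)=\tau$ or $\sigma(B)=\tau$. Suppose that both are smaller
than $\tau$. If $\tau=h(r)$, then the Root Edge Condition holds and both $G_A$ and
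$G_B$ contain $e_0$, which is Case~1. So $\tau>h(r)$. Apply Lemma~\ref{lemLevel} to
$C$, with $t$ the largest level below $\tau$. It gives a block $D$ with
$C\subseteq U_D$ and $h_D\ge\tau$. All edges inside $U_D$ weigh at least $\tau$, so
neither $A$ nor $B$ is contained in $U_D$. Being connected, both contain $z_D$.
Hence $z_D\in C\subseteq U_D$, which is impossible. This proves the claim.

We may thus assume $\sigma(A)=\tau$. Then $x$ and $y$ are joined by a path whose
edges weigh more than $\tau$, and whose vertices therefore have levels above $\tau$.
By Lemma~\ref{lemLevel}, $x,y\in U_D$ for a raised block $D$ whose top $z$ satisfies
$h(z)\le\tau<h_D$. The connected set $C$ also has a vertex of level $\tau$, which
lies outside $U_D$. Hence $z\in C$ and $h(z)=\tau$.

Follow paths of $G_C$ from $x$ and from $y$ to $z$. Let $x'$ and $y'$ be their last
vertices before $z$; they are neighbours of $z$ in $D$. All edges inside $U_D$ weigh
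more than $\tau$, so $x\sim_C x'$ and $y\sim_C y'$. By (\ref{eqMono}), $(A,B,x',y')$
is again an obstruction. In particular, $x'$ and $y'$ are distinct and non-adjacent.

The edges $zx'$ and $zy'$ lie in $G_C$, so neither is $e_0$. This contradicts (E3)
if the Root Edge Condition holds. If the Root Vertex Condition holds, then (V2)
forces $\tau=h(r)$, and so $\sigma(A)=\sigma(B)=\tau$. In each of $G_A$ and $G_B$,
the vertices $x'$ and $y'$ are then joined by a path avoiding $z$, hence by an
induced path of $D-z$. These two paths coincide because $z$ is admissible. They lie
in $G_C$ and their edges weigh $h_D>\tau$. So $x'\sim_C y'$, a contradiction.
\end{proof}

We now prove necessity, exhibiting an obstruction at each step. For the rest of this
section, $h(u)$ is the largest weight of an edge at $u$. An edge incident with $u$
is \emph{low at $u$} if it weighs less than $h(u)$. It is \emph{flat} if it is low
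at neither end, and a \emph{pit} if it is low at both. Every edge $xy$ that is not a
pit weighs $\min(h(x),h(y))$.

The first lemma restates the necessity of the Star Condition of \citet{GS12}. The
second plays the role of their Path Condition.

\begin{lemma}\label{lemStar}
If two edges are low at the same vertex, then there is an obstruction.
\end{lemma}

\begin{proof}
Let $xa$ and $xb$ be low at $x$, and let $w(xy)=h(x)$. Then
$(\{x,y,a\},\{x,y,b\},x,y)$ is an obstruction.
\end{proof}

Assume from now on that at most one edge is low at each vertex $u$. If there is one,
call its other end $p(u)$. A \emph{plateau} is the vertex set of a component of the
graph formed by $N$ and the flat edges. The function $h$ has a constant value $h(K)$
on a plateau $K$. So an edge with both ends in $K$ is either flat or a pit. Let
$L(K)$ be the set of vertices of $K$ at which some edge is low.

\begin{lemma}\label{lemPlateau}
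Either there is an obstruction, or every plateau $K$ is of one of the following
types:
\begin{itemize}
\item[(a)] $L(K)=\emptyset$;
\item[(b)] $L(K)$ consists of the two ends of a pit;
\item[(c)] $L(K)\neq\emptyset$, and $p$ is constant on $L(K)$ with a value
$z(K)\notin K$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x_0\in L(K)$. If $p(x_0)\in K$, then $x_0p(x_0)$ is a pit, and we put
$X=\{x_0,p(x_0)\}$. Otherwise we put $X=\{u\in L(K):p(u)=p(x_0)\}$. If $X=L(K)$,
then $K$ is of type (b) or (c).

If not, let $P$ be a shortest path of flat edges from $X$ to $L(K)\setminus X$, with
ends $x\in X$ and $y\notin X$. The edges $xp(x)$ and $yp(y)$ are disjoint. Indeed,
$y\notin\{x,p(x)\}$ by the choice of $X$. Also $p(y)\notin X$, since otherwise
$yp(y)$ would be a second edge low at $p(y)$. Finally, if $p(x)\notin X$, then
$p(y)\neq p(x)$ because $y\notin X$.

No internal vertex of $P$ belongs to $L(K)$. It follows that all edges of $G_{V(P)}$
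are flat, and that $p(x),p(y)\notin V(P)$. So $\Pm(V(P))$ consists of singletons,
and $(V(P)\cup\{p(x)\},V(P)\cup\{p(y)\},x,y)$ is an obstruction.
\end{proof}

\begin{lemma}\label{lemRoot}
Suppose that every plateau is of type (a), (b) or (c). Then there is at most one pit.
\begin{itemize}
\item[1)] If there is none, then some plateau is of type (a). For any vertex $r$ in
it, $h$ is a level function rooted at $r$ and (V1) holds.
\item[2)] If there is a pit $e_0=rs$, with $h(r)\le h(s)$, then $h$ is a level
function rooted at $r$ and (E1) holds.
\end{itemize}
\end{lemma}

\begin{proof}
Form a digraph on the plateaus, with an arc from each plateau $K$ of type (c) to the
plateau containing $z(K)$. An edge between different plateaus is low at one of its
ends at least, so it gives an arc. The digraph is thus weakly connected, with
out-degrees at most one. Either it has one sink and no directed cycle, or it has no
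sink and exactly one directed cycle.

If an arc from $K$ to $K'$ is given by an edge that is not a pit, then $h(K)>h(K')$.
A pit between distinct plateaus $K$ and $K'$ gives a directed cycle of length two.
That pit is the edge $z(K)z(K')$, so distinct pits give distinct cycles. Since $h$
cannot decrease all the way round a cycle, every directed cycle arises in this way.
A pit inside a plateau makes that plateau a sink of type (b). Hence there is either
exactly one pit, or no pit and a sink of type (a).

Choose $r$ as in the statement, and let $K_0$ be its plateau. Delete the arc leaving
$K_0$, if there is one. What remains is a tree directed towards $K_0$. For
$K\ne K_0$ we have $h(K)\ge h(z(K))$: an edge low at a vertex of $K$ is either not a
pit, or it is $e_0$ and $z(K)=r$.

Every edge between different plateaus has the form $uz(K)$ with $u\in K\neq K_0$. To
see this, it is enough to consider such an edge that is low at a vertex $u\in K_0$.
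Then $K_0$ is of type (c), and $z(K_0)=s$. The edge $us$ weighs less than
$h(u)=h(r)\le h(s)$, so it is also low at $s$. It is therefore $e_0$, which has the
required form with $K$ the plateau of $s$.

Consequently, for $K\neq K_0$, the union of $K$ and its descendants in the tree
avoids $r$ and has $z(K)$ as its only outside neighbour. Every path from $r$ to a
vertex $u\in K$ thus contains $z(K)$. So $z(K)$ is the top of the block containing
any edge $uz(K)$ with $u\in K$.

Now let $D$ be a block. By what precedes, no edge of the connected graph $D-z_D$
joins two plateaus. So $D-z_D$ lies in a single plateau $K$. Moreover, either
$z_D\in K$, or $K\ne K_0$ and $z_D=z(K)$. In both cases $h(K)\ge h(z_D)$. Hence $h$
is a level function rooted at $r$. The weights are as stated because there is no pit
other than $e_0$.
\end{proof}

\begin{lemma}\label{lemRest}
In case 1) of Lemma~\ref{lemRoot}, a failure of (V2) yields an obstruction. In case
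2), a failure of (E2) or (E3) yields an obstruction.
\end{lemma}

\begin{proof}
Suppose first that (E2) fails. Take $P,i,Q$ from Lemma~\ref{lemAdmissible} with
$\xi=e_0$. The set $C=V(P)\setminus\{i\}$ is connected through $e_0$, the only
lightest edge of $G$, and $r\not\sim_C s$. So $(V(P),C\cup V(Q),r,s)$ is an
obstruction.

The other cases share one construction. Let $D$ be a raised block with top $z$, and
let $x,y$ be neighbours of $z$ in $D$. Let $P$ be an induced $x$--$y$ path of $D-z$
with an internal vertex $i$. Put
\[
A=V(P)\cup\{z\},\qquad C=A\setminus\{i\}.
\]
Suppose that $e_0$, if it exists, is not an edge of $G_A$. Then the edges of $G_A$
at $z$ weigh $h(z)$, and the others weigh $h_D>h(z)$. Hence $A$ and $C$ are
connected, $x\sim_A y$ and $x\not\sim_C y$. To obtain an obstruction $(A,B,x,y)$, it
remains to find a connected set $B\supseteq C$ with $i\notin B$ and $x\sim_B y$.

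\emph{Case 1), $z$ is not admissible.} Take $x,y,P,i,Q$ from
Lemma~\ref{lemAdmissible}, and put $B=C\cup V(Q)$. Then $x\sim_B y$ along $Q$.

\emph{Case 1), $h(z)>h(r)$ and $z$ has non-adjacent neighbours $x,y$ in $D$.} Let
$P$ be a shortest $x$--$y$ path of $D-z$, and put $B=C\cup(N\setminus U_D)$. The
connected set $N\setminus U_D$ contains $z$ and $r\neq z$, so it contains an edge at
$r$. Thus $\sigma(B)=h(r)<h(z)$, and $x\sim_B y$ along $x,z,y$.

\emph{Case 2), (E2) holds and $z$ has non-adjacent neighbours $x,y$ in $D-e_0$.}
Again let $P$ be a shortest $x$--$y$ path of $D-z$. We check that $s\notin V(P)$. If
$e_0$ is not in $D$, then $s\notin U_D$, because $r\notin U_D$ and only edges of $D$
leave $U_D$. If $e_0$ is in $D$, then $z=r$ and $s\ne x,y$. In that case
$s\in V(P)$ would give two internally disjoint $r$--$s$ paths in $D-e_0$, one
through $x$ and one through $y$. They would contain two distinct induced paths,
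contrary to (E2).

So $e_0$ is not an edge of $G_A$. Put $B=C\cup(N\setminus U_D)\cup\{s\}$. This set
is connected, avoids $i$, and contains both ends of $e_0$. Hence
$\sigma(B)=w(e_0)<h(z)$, and $x\sim_B y$ along $x,z,y$.
\end{proof}

Propositions~\ref{propCriterion} and~\ref{propSufficient} and
Lemmas~\ref{lemStar} to~\ref{lemRest} prove the following.

\begin{theorem}\label{thStructure}
A connected weighted graph with at least one edge has the inheritance property if
and only if it satisfies the Root Vertex Condition or the Root Edge Condition. In
that case one may take for $h(u)$ the largest weight of an edge at $u$.
\end{theorem}

\section{Complexity of inheritance of $\F$-convexity with $\Pm$}
\label{secComplexity}

Graphs are given by adjacency lists, and comparing two weights takes constant time.
The recognition algorithm performs no other operation on weights.

\begin{theorem}\label{thMain}
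Let $G=(N,E,w)$ be any weighted graph. A deterministic algorithm decides in $O(n+m)$
time whether $(N,\ov)$ is $\F$-convex for every superadditive and $\F$-convex game
$(N,v)$.
\begin{itemize}
\item[1)] If so, it returns a root and a level function as in
Theorem~\ref{thStructure} for each component that has an edge.
\item[2)] If not, it returns players $x,y$ and connected coalitions $A,B$, with
$A\cap B$ connected, such that $\Delta\overline{u_{\{x,y\}}}(A,B)=-1$.
\end{itemize}
\end{theorem}

\begin{proof}
We process each component that has an edge as follows, and stop at the first failure.
\begin{enumerate}
\item Compute $h$ and the low edges. Check that at most one edge is low at each
vertex.
\item Compute the plateaus and the sets $L(K)$. Check that each plateau is of type
(a), (b) or (c).
\item Choose $r$, and $e_0$ if there is a pit, as in Lemma~\ref{lemRoot}. Compute
the blocks, each with its own adjacency lists, and their tops.
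\item If there is no pit, check (V2). Otherwise check (E2) and then (E3).
\end{enumerate}
Steps 1 to 3 take linear time. In Step 4, each block $D$ undergoes at most one
admissibility test and one clique test. By Lemma~\ref{lemAdmissible} and its proof,
these take $O(|E(D)|)$ time. The blocks partition the edges, so Step 4 is linear as
well.

If no check fails, Lemma~\ref{lemRoot} shows that one of the two conditions holds in
each component, and $G$ has the inheritance property. If a check fails, the proof of
Lemma~\ref{lemStar}, \ref{lemPlateau} or~\ref{lemRest} builds an obstruction with a
bounded number of graph searches. Proposition~\ref{propCriterion} then gives 2).
\end{proof}

\begin{remark}
Take any graph of minimum degree at least three, and give all its edges the same
weight. It has the inheritance property. Increasing any one weight destroys the
property, by Lemma~\ref{lemStar}. So a deterministic algorithm must read all $m$
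weights of this instance, and the bound of Theorem~\ref{thMain} is optimal. An
adjacency matrix is converted to lists in $O(n^2)$ time, and complete graphs show
that this too is optimal.
\end{remark}

Unless $\mathrm{P}=\mathrm{NP}$, no polynomial algorithm answers the same question
for an individual game. We use the following result of \citet{Bi91}, in the form
stated in \citet[Section~2]{LLMT09}. Given a graph $H$ and two non-adjacent vertices
$a,b$ of degree two, it is NP-complete to decide whether some induced cycle of $H$
contains both $a$ and $b$.

\begin{proposition}\label{propHard}
Given $G$ and two players $x,y$, it is coNP-complete to decide whether
$\overline{u_{\{x,y\}}}$ is $\F$-convex. This holds even if one edge has weight $1$
and all the others have weight $2$.
\end{proposition}

\begin{proof}
The game takes the values $0$ and $1$, and is monotone by (\ref{eqMono}). So it
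fails to be $\F$-convex exactly when there is an obstruction of the form
$(A,B,x,y)$. This places the problem in coNP.

Given $(H,a,b)$, let $x,y$ be the neighbours of $a$, and let $e$ be an edge at $b$.
An induced cycle through $a$ and $b$ exists if and only if $H-a$ has an induced
$x$--$y$ path using $e$. Form $G$ by adding to $H$ a vertex $a'$ adjacent to $x$ and
$y$. Give weight $1$ to $e$ and weight $2$ to every other edge.

If $P$ is such a path, then $(V(P)\cup\{a\},V(P)\cup\{a'\},x,y)$ is an obstruction.
Conversely, let $(A,B,x,y)$ be an obstruction. Both $G_A$ and $G_B$ contain $e$,
since otherwise one of the two partitions would consist of singletons. So
$G_{A\cap B}$ contains $e$, and $e$ separates $x$ from $y$ in this connected graph.
A shortest $x$--$y$ path in it is induced and uses $e$. It avoids $a$ and $a'$,
whose only neighbours are $x$ and $y$.
\end{proof}

\section{Complexity of restoring inheritance}\label{secOpt}

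We now let the weights vary. The input is an unweighted graph $(N,E)$, an integer
$q\ge1$, and a real cost $c_e(t)$ for each edge $e$ and each $t\in\{1,\dots,q\}$.
Additions, subtractions and comparisons of costs take constant time. We look for a
weighting $w:E\to\{1,\dots,q\}$ with the inheritance property that minimizes
$\sum_e c_e(w(e))$. Constant weightings are always feasible.

The root is no longer determined by the input. We therefore need to know all the
admissible vertices and edges at once. For this we use the triconnected components
of a $2$-connected simple graph $D$ \citep{Tu66}, which can be computed in
$O(|E(D)|)$ time \citep{HT73,GM01}. We recall the standard facts that we need.

The components, or \emph{skeletons}, are multigraphs on subsets of $V(D)$, of total
size $O(|E(D)|)$. Each is a cycle, a simple $3$-connected graph, or a bond of at
least three parallel edges. They are the nodes of a tree in which no two cycles are
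adjacent. Each edge of $D$ lies in exactly one skeleton. The other skeleton edges
are \emph{virtual}; each is shared by two adjacent skeletons and corresponds to an
edge of the tree. An edge $f$ of a skeleton $S$ represents a connected subgraph
$D_f$ of $D$. This is $f$ itself if $f$ is not virtual, and otherwise consists of
the edges of $D$ lying beyond $f$ in the tree. The graphs $D_f$, for $f\in E(S)$,
partition $E(D)$. Each contains the two ends of $f$ and meets the other graphs only
in these ends. If the edges $f$ of a $2$-connected subgraph of $S$ are replaced by
the graphs $D_f$, the result is $2$-connected; here two or more parallel edges count
as $2$-connected.

Call a skeleton edge \emph{solid} if its ends are adjacent in $D$.

\begin{lemma}\label{lemSkeleton}
Let $D$ be $2$-connected.
\begin{itemize}
\item[1)] An edge $e$ is admissible if and only if its skeleton is a cycle whose
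other edges are all solid.
\item[2)] A vertex $z$ is admissible if and only if both of the following hold. In
every cycle skeleton containing $z$, all edges not incident with $z$ are solid. In
every $3$-connected skeleton containing $z$, the neighbours of $z$ are pairwise
joined by solid edges.
\end{itemize}
\end{lemma}

\begin{proof}
A skeleton that is not a cycle remains $2$-connected when one edge is deleted. Hence,
for an edge $f$ of a cycle skeleton, $D_f$ is a single edge or is $2$-connected. We
identify the blocks of $D-e$ and of $D-z$ and apply Lemma~\ref{lemAdmissible}.

1) If the skeleton of $e$ is not a cycle, then $D-e$ is a single block. Its
attachments are the ends of $e$, which are not adjacent in it. If the skeleton is a
cycle, the blocks of $D-e$ are the graphs $D_f$ for its edges $f\neq e$. The
attachments of $D_f$ are the ends of $f$.

2) For each skeleton $S$ containing $z$ we define subgraphs $Y$ and vertex sets $T$.
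If $S$ is a cycle, take $Y=D_f$ for each edge $f$ of $S-z$, and let $T$ be the set
of ends of $f$. If $S$ is $3$-connected, let $Y$ be the union of the $D_f$ over the
edges of $S-z$, and let $T$ be the set of neighbours of $z$ in $S$.

Each $Y$ avoids $z$, and is a single edge or is $2$-connected. Its vertices incident
with an edge of $D$ outside $Y$ are those of $T$. Every path outside $Y$ between two
vertices of $T$ passes through $z$. So $Y$ is a block of $D-z$, and $T$ is its set
of attachments.

All blocks of $D-z$ arise in this way. Indeed, let $e$ be an edge of $D-z$. Among
the skeletons containing $z$, let $S$ be nearest in the tree to the skeleton of $e$.
Then $e$ lies in $D_f$ for an edge $f$ of $S$ not incident with $z$; in particular
$S$ is not a bond.

Finally, two vertices of a skeleton that are adjacent in $D$ are the ends of a solid
edge of that skeleton. The claim follows.
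\end{proof}

\begin{proposition}\label{propTables}
In $O(n+m^{3/2})$ time, and in $O(n)$ time for a planar graph, we can determine for
all blocks $D$: which vertices and edges are admissible in $D$; which vertices are
simplicial in $D$; and for which pairs $(r,e)$, with $e$ an edge of $D$ at $r$, the
neighbours of $r$ in $D-e$ are pairwise adjacent.
\end{proposition}

\begin{proof}
All triangles of a graph can be listed in $O(n+m^{3/2})$ time, and in $O(n)$ time if
the graph is planar \citep{CN85}. Let $r$ have degree $d$ in $D$. It is simplicial
if and only if it lies in $\binom d2$ triangles of $D$. Its neighbours in $D-e$ are
pairwise adjacent if and only if $\binom{d-1}2$ of these triangles avoid $e$. Both
tests follow from the numbers of triangles at each vertex of each block and at each
edge.

A bridge and its ends are admissible. For the other blocks, compute the skeletons,
and find all solid edges by one radix sort of the pairs of ends. In a cycle
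skeleton, the tests of Lemma~\ref{lemSkeleton} follow from the number of non-solid
edges and their positions. In a $3$-connected skeleton, list the triangles and
count, for each vertex $z$, those in which the edge opposite $z$ is solid. The test
at $z$ succeeds when this count is $\binom d2$, where $d$ is now the degree of $z$
in the skeleton. The skeletons have total size $O(m)$. They are minors of the graph,
so they are planar if it is.
\end{proof}

\begin{theorem}\label{thOpt}
A minimum-cost weighting $w:E\to\{1,\dots,q\}$ with the inheritance property can be
found in $O(n+qm+m^{3/2})$ time, and in $O(qn)$ time if the graph is planar.
\end{theorem}

\begin{proof}
We may assume that the graph is connected and has an edge. By
Theorem~\ref{thStructure}, it suffices to optimize over the roots and the level
functions with values in $\{1,\dots,q\}$, together with $w(e_0)$ in the case of a
root edge.

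For a block $D$ and a vertex $z$ of $D$, the \emph{branch} $(D,z)$ is the subgraph
induced by $z$ and the component of $G-z$ containing $D-z$. Consider the level
functions on this branch that are rooted at $z$ and have $h(z)=t$, with weights
given by (V1). Let $g_0(D,z,t)$ be the least cost of the branch when (V2) is
required. Let $g_1(D,z,t)$ be the least cost when every raised block must have a
simplicial top. For $k\in\{0,1\}$, put
\begin{align*}
a(D,z,t)&=\sum_{e\in E(D),\ z\in e}c_e(t),\\
b_k(D,z,t)&=\sum_{e\in E(D-z)}c_e(t)
 +\sum_{u\in V(D-z)}\ \sum_{D'\ni u,\ D'\neq D}g_k(D',u,t),\\
b^+(D,z,t)&=\min_{t<t'\le q}b_1(D,z,t'),
\end{align*}
where $D'$ ranges over blocks and an empty minimum is $+\infty$. If $D$ is not
raised, all its vertices have level $t$, and the branches attached to $D-z$ are
subject to the same rule as $(D,z)$. If $D$ is raised to level $t'>t$, then all
raised blocks in those branches must have simplicial tops. Hence
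\begin{equation}\label{eqDP}
g_k(D,z,t)=a(D,z,t)+\min\{b_k(D,z,t),\ b^+(D,z,t)\}.
\end{equation}
Here the term $b^+$ is omitted for $k=0$ unless $z$ is admissible in $D$, and for
$k=1$ unless $z$ is simplicial in $D$.

The least cost under the Root Vertex Condition is
\[
\min_{r,t}\ \sum_{D\ni r}g_0(D,r,t).
\]
For the Root Edge Condition, fix an admissible edge $e_0$ with block $D$, an end $r$
of $e_0$, and a level $h(r)=t\ge2$. The least cost for these choices is
\begin{multline*}
\min_{t_0<t}c_{e_0}(t_0)+a(D,r,t)-c_{e_0}(t)
+\min\{b_1(D,r,t),\ b^+(D,r,t)\}\\
+\sum_{D'\ni r,\ D'\neq D}g_1(D',r,t),
\end{multline*}
where $b^+$ is omitted unless the neighbours of $r$ in $D-e_0$ are pairwise
adjacent. The optimum is the least of all these values.

Proposition~\ref{propTables} tells us which terms are present. To evaluate
(\ref{eqDP}), fix any vertex as a provisional root and make two passes over the
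blocks. The first pass goes towards this root and computes $g_k(D,z_D,\cdot)$ for
every $D$. The second goes away from it and computes $g_k(D,z,\cdot)$ for the other
vertices $z$ of $D$. When the second pass reaches $D$, the values $g_k(D',u,\cdot)$
are known for all $u\in V(D)$ and all blocks $D'\neq D$ containing $u$.

At each vertex $u$ we keep the sum of the values $g_k(D',u,t)$ computed so far. Each
inner sum in $b_k$ then costs at most one subtraction. In the second pass we add up
the costs of all edges of $D$ and the inner sums of all vertices of $D$ once. Each
$b_k(D,z,t)$ follows by subtracting $a(D,z,t)$ and the inner sum at $z$. The values
$b^+$ are suffix minima. So a block takes $O(q|E(D)|)$ time. The two final
minimizations take $O(q)$ time per vertex and per edge, and an optimal weighting is
recovered by backtracking. The total, apart from Proposition~\ref{propTables}, is
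$O(qm)$.
\end{proof}

To repair a given weighting we must also allow new weights with arbitrary real
values. The next lemma shows that they bring no gain.

\begin{lemma}\label{lemMonotone}
If $w$ has the inheritance property and $\varphi:\mathbb{R}\to\mathbb{R}$ is
non-decreasing, then $\varphi\circ w$ has the inheritance property.
\end{lemma}

\begin{proof}
We may assume that the graph is connected and has an edge. Take $r$ and $h$ from
Theorem~\ref{thStructure}. Then $\varphi\circ h$ is a level function, each of its
raised blocks is raised for $h$, and $\varphi$ commutes with minima. So the Root
Vertex Condition is preserved. The Root Edge Condition is preserved too, unless
$\varphi(w(e_0))=\varphi(h(r))$.

In that case (V1) holds, and we check (V2). By (E3), every raised block not
containing $e_0$ has a simplicial top. It remains to show that $r$ is admissible in
the block $D$ of $e_0=rs$ when $D$ is raised. The neighbours of $r$ in $D-e_0$ form
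a clique $Z$, so we need only consider an induced path $P$ of $D-r$ from $s$ to a
vertex $x\in Z$. Let $c$ be the first vertex of $P$ in $Z$. The part of $P$ from $s$
to $c$, followed by $r$, is an induced path of $D-e_0$. By (E2) it is uniquely
determined. Either $c=x$, or $c$ is adjacent to $x$ and $P$ ends with the edge $cx$.
Hence $P$ is unique.
\end{proof}

\begin{corollary}\label{corRepair}
Let $w$ take $q$ distinct values. Among all real weightings $w'$ with the
inheritance property, one that minimizes $|\{e:w'(e)\neq w(e)\}|$ can be found in
$O(n+qm+m^{3/2})$ time, hence in $O(n+m^2)$ time. The same holds for
$\sum_e|w'(e)-w(e)|$.
\end{corollary}

\begin{proof}
Let $t_1<\dots<t_q$ be the values of $w$. Only the order of the weights matters for
inheritance. By Theorem~\ref{thOpt}, it therefore suffices to show that any feasible
$w'$ can be rounded to these values without increasing the objective. For
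$0<\theta<1$, let $\varphi_\theta$ send $t\le t_1$ to $t_1$ and $t\ge t_q$ to $t_q$.
For $t_j\le t<t_{j+1}$, let it send $t$ to $t_{j+1}$ if
$t\ge t_j+\theta(t_{j+1}-t_j)$, and to $t_j$ otherwise. By Lemma~\ref{lemMonotone},
$\varphi_\theta\circ w'$ is feasible.

Each $\varphi_\theta$ fixes $t_1,\dots,t_q$, so it does not increase the number of
changed edges. For $\theta$ uniform in $(0,1)$, the expectation of
$|\varphi_\theta(t)-t_k|$ is at most $|t-t_k|$ for all $t$ and $k$, since
$|\cdot-t_k|$ is affine on each $[t_j,t_{j+1}]$. So some $\theta$ does not increase
the second objective.
\end{proof}

\section{Conclusion}

Inheritance of $\F$-convexity for $\Pm$ is governed by the tree of blocks of the
communication graph and by the uniqueness of certain induced paths. This gives an
optimal recognition algorithm and a polynomial method for choosing or repairing the
weights. We do not know whether the term $m^{3/2}$ in Theorem~\ref{thOpt}, which
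comes only from listing triangles, can be removed. Nor do we know whether the two
problems of Corollary~\ref{corRepair} can be solved in subquadratic time when almost
all the weights are distinct.

\end{document}
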